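# Near-Bayesian Exploration Without Knowing or Trusting the Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly an efficient reinforcement learning agent can approach Bayes-optimal behavior. Existing guarantees concern one Dirichlet prior, which is given to the agent and generates the environment. In this paper we remove both requirements. A single polynomial-time agent is ϵ-close to Bayes-optimal for all Dirichlet priors of strength at most $M$ simultaneously, and for many correlated priors, whatever the true MDP is. For $M\ge|S|$ and effective horizon $H$, it fails on only $\tilde O(M|S||A|H^2/\epsilon)$ steps. This is optimal up to a logarithmic factor, even with unlimited computation, and no polynomial guarantee is possible without a bound on $M$. For one known and correct prior, our bound is $\tilde O(|S||A|H^2/\epsilon)$, compared with $\tilde O(|S||A|H^6/\epsilon^2)$ for BEB and $\tilde O(|S||A|H^4/\epsilon^2)$ for BOLT.

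## 1. Introduction

A learning agent has to decide how much reward to give up for information. A prior over environments settles this question in principle, since the agent can then maximize its expected return, but the maximization is usually intractable. Kolter and Ng (2009) showed that it can be avoided: their BEB algorithm solves an ordinary MDP at each step, and is nearly Bayes-optimal on all but polynomially many steps. Such a guarantee is tied to one prior. In practice the prior is seldom known exactly, and the environment need not have been drawn from it.

In this paper we prove a stronger statement. We give one agent such that, in every MDP and on all but a small number of steps, *every* Bayesian in a large class regards its behavior as nearly optimal. The class consists of the Bayesians whose predictions stay within $M/n$ of the observed frequencies after $n$ observations. The agent knows $M$ and performs no posterior inference. The number of exceptional steps grows as $1/\epsilon$ rather than $1/\epsilon^2$, and we prove a matching lower bound.

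Section 2 gives the setting and reviews earlier work. Section 3 describes the algorithm and states the results, Section 4 proves them, and Section 5 concludes. The technical proofs are in Appendix A.

## 2. Preliminaries

We consider finite state and action sets $S$ and $A$, known rewards $R:S\times A\to[0,1]$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$; finite horizons are treated in Corollary 3. The agent follows one trajectory, without resets.

A *history* is a sequence $h=(s_0,a_0,\dots,s_t)$. Its last state is $s(h)$, and $hay$ is its extension by action $a$ and state $y$. A *policy* maps histories to distributions over actions. A *forecaster* $q$ assigns a next-state distribution $q(\cdot|h,a)$ to each history and action. We let $V_q^\pi(h)$ be the expected discounted reward from $h$ onward when actions follow $\pi$ and states follow $q$. The optimal value satisfies

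$$V_q^\star(h)=\max_a\Big\{R(s(h),a)+\gamma\sum_y q(y|h,a)V_q^\star(hay)\Big\}.$$

The *loss* of $\pi$ under $q$ at $h$ is $V_q^\star(h)-V_q^\pi(h)$.

### 2.1. Bayesian Reinforcement Learning

A prior over transition functions $P$ defines a forecaster, namely the posterior mean of $P(\cdot|s(h),a)$. For this forecaster, $V_q^\star$ is the Bayes-optimal value. Drawing $P$ from the prior gives trajectories the same law as drawing each state from $q$.

A *Dirichlet prior* has an independent Dirichlet distribution for each state-action pair $x=(s,a)$. Its *strength* is the largest sum of the parameters of one pair. A zero parameter excludes the corresponding transition.

To allow for prior knowledge, we fix reference counts $\alpha(x,y)\ge0$, which may all be zero. Let $N_h(x,y)$ be $\alpha(x,y)$ plus the number of transitions from $x$ to $y$ in $h$, and let $n_h(x)=\sum_yN_h(x,y)$. For $x=(s(h),a)$, define

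$$\hat p(y|h,a)=N_h(x,y)/n_h(x),$$

with $\hat p$ uniform when $n_h(x)=0$. On histories that a prior makes impossible, we take its forecast to be $\hat p$.

**Definition.** A forecaster $q$ is *$M$-regular* if, whenever $n_h(x)>0$,

$$\mathrm{TV}\big(q(\cdot|h,a),\hat p(\cdot|h,a)\big)\le M/n_h(x),$$

where TV is total variation distance. We write $\mathcal Q_M$ for the set of these forecasters, and call a prior $M$-regular if its forecaster is.

This class extends the imprecise Dirichlet model of Walley (1996). Ma and Lee (2025) use a related closeness condition, which they call weak informativeness.

### 2.2. Near-Bayesian and PAC-MDP Guarantees

For a given Dirichlet prior and a finite horizon $H$, Kolter and Ng (2009) bound the number of steps on which BEB has loss above ϵ by

$$O\left(\frac{|S||A|H^6}{\epsilon^2}\log\frac{|S||A|}{\delta}\right).$$

Araya-López et al. (2012) obtain $\tilde O(|S||A|H^4/\epsilon^2)$ for their algorithm BOLT in the discounted setting. This is the best published bound we know that is stated for this criterion; Kawaguchi and Araya (2013) obtain smaller bounds against a modified benchmark. The analyses of BEB and BOLT compute the probability of reaching a poorly known pair under the belief, and then count actual visits to such pairs. That step is justified when the MDP is drawn from the prior, and we read their theorems in this sense.

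PAC-MDP guarantees hold in every MDP, but compare the agent with a policy that knows the transitions. They require on the order of $|S||A|H^3/\epsilon^2$ steps (Lattimore & Hutter, 2012), a rate that Ma and Lee (2025) attain up to logarithms for small ϵ. Misspecified priors have been studied by Simchowitz et al. (2021), who bound the resulting change in reward by the total variation distance between the priors. The priors that we serve simultaneously may be mutually singular.

## 3. A Prior-Free Algorithm and Theoretical Results

Let $\kappa=M+1$, and rescale the rewards to $r=R/(2H)$, so that every return lies in $[0,1/2]$. Given counts $N$ with row sums $n(x)$, the algorithm solves

$$Q_N(x)=\frac{\kappa+\sum_yN(x,y)\big(r(x)+\gamma U_N(y)\big)}{\kappa+n(x)},\qquad U_N(s)=\max_aQ_N(s,a).\tag{1}$$

At history $h$ it takes an action maximizing $Q_{N_h}(s(h),\cdot)$, breaking ties in a fixed order. We call this policy $\mathcal A$.

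In effect, each pair receives $\kappa$ fictitious observations worth twice the largest possible return. The right side of (1) is a contraction that preserves $[0,1]$, so the solution is unique and lies in $[0,1]$. For rational inputs it can be found in polynomial time by linear programming. The algorithm uses neither ϵ nor δ, and never stops updating its counts.

The construction is not new. It is the optimistic initial model of Szita and Lőrincz (2008) with a different number and value of fictitious observations, and related devices appear in BOLT and in Tiapkin et al. (2022). Our contribution is the guarantee. Define the worst loss over the class,

$$\Delta(h)=\sup_{q\in\mathcal Q_M}\big(V_q^\star(h)-V_q^{\mathcal A}(h)\big).$$

Here $V_q^{\mathcal A}$ evaluates the agent's actual future behavior, including its replanning.

**Theorem 1.** *Let $M\ge0$, $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Let $m$ be the number of steps $t$, over the entire infinite trajectory of $\mathcal A$, at which $\Delta(h_t)>\epsilon$.*

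*(a) If the states are generated by any $M$-regular forecaster, for example by an MDP drawn from an unknown $M$-regular prior, then with probability at least $1-\delta$,*

$$m=O\left(\frac{H^2}{\epsilon}\Big((M+1)|S||A|\log\frac{2H^2}{\epsilon}+\log\frac1\delta\Big)\right).$$

*(b) If the states are generated by any fixed MDP, with $D\le|S|^2|A|$ nonzero transition probabilities, then with probability at least $1-\delta$,*

$$m=O\left(\frac{H^2}{\epsilon}\Big((M+1)|S||A|+D+\|\alpha\|_1+\log\frac1\delta\Big)\log\frac{2|S||A|H^2}{\epsilon\delta}\right).$$

*The implied constants are absolute.*

The setting of BEB and BOLT is part (a) with $M=0$ and $\alpha$ equal to the prior's parameters. There the bound is $\tilde O(|S||A|H^2/\epsilon)$ for a prior of any strength, which improves on BOLT by a factor of $H^2/\epsilon$.

At the other extreme, take $\alpha=0$. The agent then has no prior, and part (b) assumes nothing about the MDP. One set of exceptional steps serves the whole class, so the prior used to judge the agent may even be chosen after the trajectory is seen. The next result shows which priors are covered.

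**Proposition 2.** *Let $\mu$ be a Dirichlet prior with parameters $\alpha'$ satisfying $\sum_y|\alpha'(x,y)-\alpha(x,y)|\le M_1$ for all $x$. Suppose that*

$$|f(P)-f(P')|\le L\cdot\mathrm{TV}\big(P(\cdot|x),P'(\cdot|x)\big)$$

*whenever $P$ and $P'$ differ only at one pair $x$. Then the prior with density proportional to $e^f$ with respect to $\mu$ is $(M_1+L/4)$-regular. Moreover, every mixture of $M$-regular priors is $M$-regular.*

With $\alpha=0$ and $f=0$, we obtain all Dirichlet priors of strength at most $M$. Mixtures give hierarchical priors with shared unknown parameters or unknown supports. Nonzero $f$ gives smoothness priors, such as

$$f(P)=-\lambda\sum_{x\sim x'}\mathrm{TV}\big(P(\cdot|x),P(\cdot|x')\big),$$

where the sum is over the edges of a similarity graph of maximum degree $k$, so that $L=\lambda k$. Thus Theorem 1 covers a broad family of correlated priors, an extension that Kolter and Ng proposed as future work.

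For an undiscounted horizon $H$, we divide the trajectory into blocks of $H$ steps and measure values to the end of the current block. Some such convention is needed, because an optimal $H$-step plan need not remain optimal when the window slides.

**Corollary 3.** *In this finite-horizon setting, Theorem 1 holds for a polynomial-time algorithm with the factor $M+1$ replaced by $M+2H$. For one known and correct Dirichlet prior, the bound is $\tilde O(|S||A|H^3/\epsilon)$.*

For a single known prior there can be no information-theoretic lower bound, because the Bayes-optimal policy has zero loss. Two candidate priors are enough to change this.

**Theorem 4.** *Let $|S|\ge4$, $|A|\ge2$, $H\ge2$, $M\ge1$ and $\epsilon\le H/400$. There are a deterministic MDP and two Dirichlet priors of strength $M$ such that every policy has loss greater than ϵ under at least one of the priors at every step*

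$$t<\frac{M(|S|-3)|A|H^2}{400\,\epsilon}.$$

With $\alpha=0$, a deterministic MDP has $D=|S||A|$, and the prior concentrated on it is $0$-regular. The example therefore falls under both parts of Theorem 1. For constant δ, part (a) is optimal up to a logarithmic factor for all $M\ge1$, and so is part (b) over MDPs with $D\le M|S||A|$. When $M\ge|S|$, as is needed to include the uniform prior among the Dirichlet priors of strength $M$, the minimax number of exceptional steps over *all* MDPs is

$$\tilde\Theta\big(M|S||A|H^2/\epsilon\big).$$

Finally, one might hope for an agent that adapts to $M$ as well. This is impossible, even with randomization.

**Theorem 5.** *Let $\epsilon=1/100$. For each $k\ge1$ there are a deterministic MDP with $k+1$ states, two actions and $H=10k$, a Dirichlet prior $\nu$ of strength 1, and Dirichlet priors $\mu_M$ of each strength $M\ge1$, with the following property. For any policy and any $M$, let $m$ and $m'$ count the steps with loss greater than ϵ under $\nu$ and $\mu_M$ respectively. With probability at least $1-25^{-k}$, either $m>M/2$ or $m+m'\ge2^k$.*

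Suppose that one agent had, for every prior, a bound polynomial in the problem parameters and that prior's strength. Taking $M$ to be twice its bound for $\nu$ would give $2^k\le\mathrm{poly}(k)$, a contradiction.

## 4. Proofs of the Main Results

We first outline the argument for Theorem 1. One new observation moves a transition estimate by about $1/n$, and the usual perturbation bound multiplies this by $H$. We show that the factor $H$ disappears on average over the observation. As a result, one fictitious observation pays for all future learning, and $M$ more pay for all disagreement within $\mathcal Q_M$.

The loss of every Bayesian in the class is then bounded by a single function that satisfies a Bellman inequality under $\hat p$. A convex transformation transfers this inequality to the true environment, and a supermartingale counts the steps on which the function is large.

### 4.1. Proof of Theorem 1

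The first lemma is the average stability property. Its proof pins the value of one pair, in the manner of the absorbing MDPs of Agarwal et al. (2020).

**Lemma 6.** *Fix counts $N$ and a pair $x$, and let $u=Q_N(x)$. Let $N+y$ denote $N$ with one more transition from $x$ to $y$. Then*

$$-u\le\sum_yN(x,y)\big(U_{N+y}(y)-U_N(y)\big)\le1-u.$$

Now let $a$ be the action of $\mathcal A$ at $h$, and put

$$c(h)=\min\{1,\,2\kappa/n_h(s(h),a)\}.$$

Here and below, such a minimum equals 1 when the denominator is zero. The next lemma reduces the whole class of priors to one function.

**Lemma 7.** *There is a function $w$ from histories to $[0,1]$ such that, for all $h$,*

$$\Delta(h)\le2Hw(h),\qquad w(h)\le c(h)+\gamma\sum_y\hat p(y|h,a)\,w(hay).$$

To change measure, we use the squared Hellinger distance $d(p',p)=\sum_y(\sqrt{p'(y)}-\sqrt{p(y)})^2$. It is convex in $p'$, and is at most both $2\,\mathrm{TV}(p',p)$ and $\mathrm{KL}(p'\|p)$. The following lemma combines a Hellinger change of measure (see Foster et al., 2021) with the idea behind total variance arguments (Lattimore & Hutter, 2012).

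**Lemma 8.** *Let $\phi(z)=(z+z^2)/2$. For any distributions $p,p'$ on $S$ and any $f:S\to[0,1]$,*

$$\phi(E_{p'}f)\le E_p\,\phi(f)+6\,d(p',p).$$

**Lemma 9.** *Let $g_t\in[0,1]$ and $e_t\ge0$ be adapted processes with $g_t\le e_t+\gamma E_tg_{t+1}$, where $E_t$ is conditional expectation at time $t$. For any $\eta>0$, with probability at least $1-\delta$,*

$$\#\{t:g_t>2\eta\}\le\frac{2H}{\eta}\Big(2\sum_t(e_t-\eta/H)_++\ln\frac2\delta\Big).$$

We also use the following case of Theorem I.3 of Agrawal (2020).

**Lemma 10.** *If $\bar p_k$ is the empirical distribution of $k$ independent samples from a distribution $p$ supported on $B$ points, then $E\exp\big(\tfrac k2\mathrm{KL}(\bar p_k\|p)\big)\le2^{B-1}$.*

*Proof (of Theorem 1).* Let $p_t$ be the true conditional law of $s_{t+1}$ given $h_t$, and set

$$d_t=d\big(\hat p(\cdot|h_t,a_t),p_t\big),\qquad g_t=\phi(w(h_t)),\qquad e_t=\tfrac32c(h_t)+6d_t.$$

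On $[0,1]$, the function $\phi$ is increasing and $\frac32$-Lipschitz, and $\phi(\gamma z)\le\gamma\phi(z)$. Lemmas 7 and 8 therefore give

$$g_t\le\tfrac32c(h_t)+\gamma\,\phi\big(E_{y\sim\hat p}\,w(h_ta_ty)\big)\le e_t+\gamma E_tg_{t+1}.$$

If $\Delta(h_t)>\epsilon$, then $g_t\ge w(h_t)/2>\epsilon/(4H)$. Apply Lemma 9 with $\eta=\epsilon/(8H)$, and write $\theta=\epsilon/(8H^2)$. With probability at least $1-\delta$,

$$m\le\frac{16H^2}{\epsilon}\Big(2\sum_t(e_t-\theta)_++\ln\frac2\delta\Big).\tag{2}$$

It remains to bound the sum. For $\beta>0$ and $\tau\in(0,1]$, comparison with an integral gives

$$\sum_{k\ge0}\big(\min\{1,\beta/k\}-\tau\big)_+\le1+\beta+\beta\ln(1/\tau).\tag{3}$$

*Part (a).* Regularity of the environment gives $d_t\le2c(h_t)$, so $e_t\le14c(h_t)$. If the current pair has been used $k$ times before, then $c(h_t)\le\min\{1,2\kappa/k\}$. Applying (3) to each pair yields

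$$\sum_t(e_t-\theta)_+\le14|S||A|\big(1+2\kappa+2\kappa\ln(14/\theta)\big).$$

Substituting this in (2) proves (a).

*Part (b).* Realize the MDP by drawing in advance, independently for each pair $x$, an infinite i.i.d. sequence of successors from $P(\cdot|x)$. Let $\bar p_{x,k}$ be the empirical distribution of the first $k$ of them. Put $I_{x,k}=\mathrm{KL}(\bar p_{x,k}\|P(\cdot|x))$ and $I_{x,0}=0$.

Suppose the pair $x$ used at time $t$ has been used $k\ge1$ times before, and let $\alpha_0(x)=\sum_y\alpha(x,y)$. Then $\hat p$ is a mixture giving weight $k/(k+\alpha_0(x))$ to $\bar p_{x,k}$. By convexity,

$$d_t\le2\min\{1,\alpha_0(x)/k\}+I_{x,k}.$$

This also holds for $k=0$, since $d_t\le2$. With $\beta_x=2\kappa+\alpha_0(x)$, we obtain

$$(e_t-\theta)_+\le14\big(\min\{1,\beta_x/k\}-\theta/28\big)_++6\big(I_{x,k}-\theta/12\big)_+.\tag{4}$$

By (3), the first terms sum to $O\big((\kappa|S||A|+\|\alpha\|_1)\ln(28/\theta)\big)$. For the second terms, set

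$$k_0=\left\lceil\frac{24}{\theta}\Big(|S|+\ln\frac{24|S||A|}{\theta\delta}\Big)\right\rceil,\qquad\ell=\sum_{k=1}^{k_0}\frac1k.$$

By Lemma 10 and Markov's inequality, the probability that $I_{x,k}>\theta/12$ for some $x$ and some $k>k_0$ is at most

$$|S||A|\,2^{|S|}\sum_{k>k_0}e^{-k\theta/24}\le|S||A|\,2^{|S|}\,\frac{24}{\theta}\,e^{-k_0\theta/24}\le\delta.$$

For $k\le k_0$, let $B_x$ be the support size of $P(\cdot|x)$. Jensen's inequality with weights $1/(k\ell)$ gives

$$E\exp\Big(\frac1{2\ell}\sum_{k=1}^{k_0}I_{x,k}\Big)\le\sum_{k=1}^{k_0}\frac1{k\ell}\,Ee^{kI_{x,k}/2}\le2^{B_x}.$$

The sequences of different pairs are independent, and $\sum_xB_x=D$. Hence, with probability at least $1-\delta$,

$$\sum_x\sum_{k\le k_0}I_{x,k}\le2\ell\big(D\ln2+\ln(1/\delta)\big).$$

Since $\ell\le1+\ln k_0=O\big(\log\frac{2|S||A|H^2}{\epsilon\delta}\big)$, combining these bounds with (2) and (4), and replacing δ by $\delta/3$, proves (b). □

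### 4.2. Proof of Theorem 4

The two Bayesians will agree that an opportunity is coming, but disagree on how to use it.

*Proof.* The states are a ring of length $K=|S|-3$, a *gate*, and two absorbing states, *good* and *bad*. The reward is 1 at *good* and 0 elsewhere. The agent starts on the ring. In the true MDP every action advances one position around the ring, and the gate, which is never reached, leads to *bad*.

Both priors give each ring pair parameter $M/2$ on the next ring state and $M/2$ on the gate. Under prior $i\in\{1,2\}$, action $i$ at the gate leads to *good*, and all other actions lead to *bad*. These transitions and the absorbing ones each have a single nonzero parameter, equal to $M$.

Fix a history on the ring, and let $\tau$ be the number of further steps until the gate is reached. For any policy, $\tau$ has the same law under both priors. Let $\rho$ be the supremum of $E\gamma^\tau$ over policies. Under prior $i$,

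$$V_i^\pi=\gamma H\,E\big[\gamma^\tau\mathbf 1\{\text{action } i\text{ is taken at the gate}\}\big].$$

Thus $V_1^\star=V_2^\star=\gamma H\rho$, whereas $V_1^\pi+V_2^\pi\le\gamma H\rho$. One of the two losses is therefore at least $\gamma H\rho/2\ge H\rho/4$.

Put $z=H^2/(400\epsilon)$ and $T=MK|A|z$, so that $T\ge z\ge H\ge2$. Starting at a time $t<T$, consider the policy that takes a least-used action. At any time $j<t+\lfloor H\rfloor$ at which it is still on the ring, its current pair has been used at most $j/(K|A|)\le2Mz$ times. The predicted probability of moving to the gate is then at least

$$\frac{M/2}{M+2Mz}\ge\frac1{5z}.$$

Using $\gamma^H\ge1/4$ and $1-e^{-v}\ge v/2$ on $[0,1]$, we get

$$\rho\ge\gamma^H\big(1-e^{-\lfloor H\rfloor/(5z)}\big)\ge\frac{H}{80z}=\frac{5\epsilon}H.$$

So one of the losses is at least $5\epsilon/4$. □

### 4.3. Proof of Theorem 5

We use the familiar combination lock (see Koenig & Simmons, 1993).

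*Proof.* The states are $1,\dots,k$ and an absorbing state *good* with reward 1. The agent starts at state 1. Action *back* pays $1/2$ and leads to state 1. Action *forward* pays 0 and leads from $i$ to $i+1$, or from $k$ to 1.

The prior $\nu$ has parameter 1 on each true transition and 0 elsewhere. The prior $\mu_M$ differs only at the pair $x^\star=(k,\textit{forward})$, where it has parameter $M/2$ on state 1 and $M/2$ on *good*.

Call a step *quiet* if its loss under $\nu$ is at most ϵ. At a given step, let $\tau\ge0$ be the waiting time until the next *forward* action. Its law is the same under both priors. The loss under $\nu$ is at least $\frac12E\gamma^\tau$, so $E\gamma^\tau\le1/50$ at a quiet step. At such a step, *forward* has probability at most $1/50$, and the policy's value under $\mu_M$ is at most

$$H/2+(H/2)E\gamma^\tau\le0.51H.\tag{5}$$

By a union bound, the probability that the first $2^k$ steps contain $k$ consecutive quiet *forward* steps is at most $2^k50^{-k}=25^{-k}$. Suppose that this does not happen, and that $m\le M/2$.

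Each use of $x^\star$ ends a run of $k$ *forward* actions. These runs are disjoint, and each one completed in the first $2^k$ steps contains a step that is not quiet. So $x^\star$ is used at most $M/2$ times in that period. Throughout the period, $\mu_M$ therefore predicts that $x^\star$ leads to *good* with probability at least $1/3$.

Consider moving forward until $x^\star$ has been used once more, and then playing *back* forever. Under $\mu_M$ this has value at least

$$\gamma^k\Big(\frac13H+\frac23\cdot\frac H2\Big)\ge0.6H.$$

By (5), every quiet step before time $2^k$ has loss at least $0.09H>\epsilon$ under $\mu_M$. Hence $m+m'\ge2^k$. □

## 5. Conclusion

We have shown that near-Bayesian exploration needs neither a known prior nor a correct one. A bound on the prior's strength suffices, and is necessary for a polynomial guarantee. For $M\ge|S|$, the optimal number of exceptional steps over all MDPs is $\tilde\Theta(M|S||A|H^2/\epsilon)$.

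Three gaps remain. Our discounted upper and lower bounds differ by a logarithmic factor. When $M$ is much smaller than $|S|$ and the true MDP is dense, we do not know whether the term $D$ in Theorem 1(b) is necessary. We also do not know whether the term $2H$ in Corollary 3 can be replaced by a constant.

## A. Technical Proofs

### A.1. Proof of Lemma 6

For $v\in[0,1]$, replace the equation for pair $x$ in (1) by $Q(x)=v$, and let $f_y(v)$ be the resulting value of state $y$. This is the optimal value in a finite discounted MDP where using $x$ ends the process with payoff $v$. It is thus a maximum of finitely many affine functions of $v$, each with nonnegative intercept and slope in $[0,1]$. Also $f_y(1)\le1$, and $f_y$ does not depend on the counts at $x$.

Put $G_y(v)=r(x)+\gamma f_y(v)-v$. Then $G_y$ is convex and decreasing, and

$$G_y(1)\le0,\qquad G_y(\lambda v)\ge\lambda G_y(v)\quad\text{for }\lambda\in[0,1].\tag{6}$$

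Write $N_y=N(x,y)$ and $u_y=Q_{N+y}(x)$, and define

$$F(v)=\kappa(1-v)+\sum_zN_zG_z(v).$$

By uniqueness of fixed points, $U_N(z)=f_z(u)$ and $U_{N+y}(z)=f_z(u_y)$ for all $z$. The equations for $x$ before and after the new observation therefore read

$$F(u)=0,\qquad F(u_y)+G_y(u_y)=0.$$

Let $\Sigma_\pm=\sum_zN_z(\pm G_z(u))_+$. We need only consider $y$ with $N_y>0$.

Suppose $u_y>u$, and write $u_y=u+\lambda_y(1-u)$. Convexity, monotonicity and $G_z(1)\le0$ give $G_z(u)-G_z(u_y)\ge\lambda_y(G_z(u))_+$ for every $z$. Since $\kappa>0$,

$$\lambda_y\Sigma_+<F(u)-F(u_y)=G_y(u_y)\le G_y(u).$$

Thus $G_y(u)>0$, $\Sigma_+>0$, and $\lambda_y\le G_y(u)/\Sigma_+$. Summing over these $y$ gives

$$\sum_yN_y(u_y-u)_+\le1-u.$$

Suppose instead that $u_y<u$, and write $u_y=(1-\lambda_y)u$. Monotonicity and the second part of (6) give $G_z(u_y)-G_z(u)\ge\lambda_y(-G_z(u))_+$. Hence

$$\lambda_y\Sigma_-<F(u_y)-F(u)=-G_y(u_y)\le-G_y(u),$$

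and in the same way $\sum_yN_y(u-u_y)_+\le u$.

Finally, $U_{N+y}(y)-U_N(y)=f_y(u_y)-f_y(u)$ lies between $-(u-u_y)_+$ and $(u_y-u)_+$, because $f_y$ is nondecreasing and 1-Lipschitz. □

### A.2. Proof of Lemma 7

Write $U(h)=U_{N_h}(s(h))$, and let $v=V/(2H)\in[0,1/2]$ denote rescaled values. Fix $h$ and any action $a$, and put $x=(s(h),a)$, $N=N_h$, $n=n_h(x)$ and $u=Q_N(x)$. If $n>0$, then (1) says that

$$r(x)+\gamma E_{\hat p}U_N(y)=u-\kappa(1-u)/n.$$

By Lemma 6 and $\kappa=M+1$,

$$u-\frac\kappa n\le r(x)+\gamma E_{\hat p}U(hay)\le u-\frac{M(1-u)}n.\tag{7}$$

Also, for $q\in\mathcal Q_M$ and $f:S\to[0,1/2]$,

$$|E_qf-E_{\hat p}f|\le M/(2n).\tag{8}$$

*Optimism.* Fix $q\in\mathcal Q_M$, and let $\xi=\sup_h(v_q^\star(h)-U(h))_+$. We claim that for all $h$ and $a$,

$$r(x)+\gamma E_qv_q^\star(hay)\le u+\gamma\xi.$$

The left side is at most $1/2$, so the claim holds when $u\ge1/2$. This includes the case $n=0$, where $u=1$. If $u<1/2$, then (7) and (8) bound the left side by

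$$u-\frac{M(1-u)}n+\frac M{2n}+\gamma\xi\le u+\gamma\xi.$$

Maximizing over $a$ and then over $h$ gives $\xi\le\gamma\xi$. Hence $v_q^\star\le U$.

*Accuracy.* Define

$$w(h)=U(h)-\inf_{q\in\mathcal Q_M}v_q^{\mathcal A}(h).$$

By optimism, $w\in[0,1]$ and $\Delta\le2Hw$. Now let $a$ be the action of $\mathcal A$, so that $u=U(h)$. If $c(h)=1$, the Bellman inequality is trivial. Otherwise $n>0$, and (8) gives, for every $q\in\mathcal Q_M$,

$$v_q^{\mathcal A}(h)\ge r(x)+\gamma E_{\hat p}v_q^{\mathcal A}(hay)-\frac M{2n}.$$

Combining this with the left inequality of (7),

$$U(h)-v_q^{\mathcal A}(h)\le\frac{\kappa+M/2}n+\gamma E_{\hat p}w(hay)\le c(h)+\gamma E_{\hat p}w(hay).$$

Taking the supremum over $q$ completes the proof. □

### A.3. Proof of Lemma 8

Let $\bar f$ and $\sigma^2$ be the mean and variance of $f$ under $p$, and let $d=d(p',p)$. The identity

$$p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$$

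and the Cauchy–Schwarz inequality give

$$E_{p'}f-\bar f=\sum_y(p'(y)-p(y))(f(y)-\bar f)\le2\sigma\sqrt d+d.$$

Since $\phi$ is increasing and $\frac32$-Lipschitz on $[0,1]$,

$$\phi(E_{p'}f)\le\phi(\bar f)+3\sigma\sqrt d+\tfrac32d\le\phi(\bar f)+\tfrac12\sigma^2+6d=E_p\phi(f)+6d.\qquad\square$$

### A.4. Proof of Lemma 9

Put $z_t=(g_t-\eta)_+$ and $b_t=(e_t-\eta/H)_+$. The hypothesis implies $z_t\le b_t+\gamma E_tz_{t+1}$. Since $1/\gamma\ge1+1/H$,

$$E_tz_{t+1}\ge(1+1/H)(z_t-b_t)_+\ge z_t+z_t/H-2b_t.$$

Using $1\le2-z_t\le2$, we obtain

$$E_t[2-z_{t+1}]\le(2-z_t)\Big(1-\frac{z_t}{2H}+2b_t\Big)\le(2-z_t)\,e^{-z_t/(2H)+2b_t}.$$

Therefore

$$Y_t=(2-z_t)\exp\sum_{j<t}\Big(\frac{z_j}{2H}-2b_j\Big)$$

is a nonnegative supermartingale with $Y_0\le2$. By Ville's maximal inequality, with probability at least $1-\delta$ we have $Y_t\le2/\delta$ for all $t$. On this event,

$$\sum_tz_t\le2H\Big(2\sum_tb_t+\ln\frac2\delta\Big).$$

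Each step with $g_t>2\eta$ contributes more than $\eta$ to the left side. □

### A.5. Proof of Proposition 2

Fix a history $h$ of positive probability, an action $a$, and a set $B\subseteq S$. Let $x=(s(h),a)$. The posterior has density proportional to $e^f$ with respect to the Dirichlet prior whose parameters $N'$ are $\alpha'$ plus the observed counts. Put

$$Z=P(B|x),\qquad\beta_1=\sum_{y\in B}N'(x,y),\qquad\beta_2=\sum_{y\notin B}N'(x,y),$$

so that $EZ=q(B|h,a)$. We claim that

$$|(\beta_1+\beta_2)EZ-\beta_1|\le L/4.\tag{9}$$

If $\beta_1\beta_2=0$, the left side is zero. Otherwise, condition on the other rows of $P$ and on the normalized restrictions of $P(\cdot|x)$ to $B$ and its complement. Under a Dirichlet distribution, $Z$ is independent of these and has a Beta law. Its conditional posterior density is therefore proportional to $z^{\beta_1-1}(1-z)^{\beta_2-1}e^{\psi(z)}$, where $\psi$ is $L$-Lipschitz.

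The function $z^{\beta_1}(1-z)^{\beta_2}e^{\psi(z)}$ is absolutely continuous and vanishes at 0 and 1. Integrating its derivative shows that

$$\beta_1-(\beta_1+\beta_2)Z+Z(1-Z)\psi'(Z)$$

has conditional mean zero. This proves (9).

The expression inside the absolute value in (9) equals $\sum_yN'(x,y)(EZ-\mathbf 1_B(y))$. Replacing $N'$ by $N_h$ changes it by at most $M_1$. Hence

$$n_h(x)\,|q(B|h,a)-\hat p(B|h,a)|\le M_1+L/4,$$

and maximizing over $B$ gives regularity.

The forecast of a mixture is a posterior-weighted average of the forecasts of its components. Total variation balls are convex, so mixtures preserve regularity. □

### A.6. Proof of Corollary 3

Let $r=R/(2H)$, $\kappa=M+2H$ and $\rho_j=\frac12+\frac j{2H}$. With $j$ steps left in the block, the algorithm acts greedily with respect to

$$Q_{N,j}(x)=\frac{\kappa\rho_j+\sum_yN(x,y)\big(r(x)+U_{N,j-1}(y)\big)}{\kappa+n(x)},$$

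where $N$ is the current count table, $U_{N,j}(s)=\max_aQ_{N,j}(s,a)$ and $U_{N,0}=0$. By induction, $0\le U_{N,j}\le\rho_j\le1$.

Let $n=n(x)>0$. One extra observation at $x$ changes this weighted average by at most $1/n$ when the continuation values are held fixed. By induction on $j$, it changes each $U_{N,j}$ by at most $H/n$. With $u=Q_{N,j}(x)$, inequality (7) is therefore replaced by

$$\Big|r(x)+E_{\hat p}U_{N+y,j-1}(y)-u+\frac{\kappa(\rho_j-u)}n\Big|\le\frac Hn.$$

Optimism follows by induction on $j$. Rescaled $j$-step returns are at most $\rho_j-1/2$, so only the case $\rho_j-u>1/2$ needs an argument. In that case $n>0$ and

$$\frac{\kappa(\rho_j-u)}n\ge\frac Hn+\frac M{2n},$$

which covers both the error above and the error in (8).

Define $w$ as in Appendix A.2, using the values for the remaining $j$ steps. Since $\kappa+H+M/2\le2\kappa$, the accuracy argument there gives

$$w(h)\le c(h)+\mathbf 1\{j>1\}\,E_{\hat p}w(hay).$$

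Now put $\bar\gamma=1-1/(2H)$ and $\bar w(h)=\bar\gamma^{\,j}w(h)$, so that $w/2\le\bar w\le w$. Then

$$\Delta(h)\le4H\bar w(h),\qquad\bar w(h)\le c(h)+\bar\gamma\,E_{\hat p}\bar w(hay).$$

These are the conclusions of Lemma 7 for effective horizon $2H$. The proof of Theorem 1 uses the algorithm only through those conclusions, so it applies with the new $\kappa$. □
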